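\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Estimation of location and scale functions by successive support vector machines: the exact number of rounds}}
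\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interquantile range can be estimated by support vector machines fitted side by side, whereas the median absolute deviation (MAD) is estimated by a second fit that uses the result of a first one. We ask how many successive rounds of risk minimization a functional needs if every round may use a convex loss of any finite dimension, chosen in any way from the earlier results. For systems of estimating equations that satisfy a generic independence condition, we show that the depth of the dependency graph cannot be beaten, and that a cycle cannot be resolved in any finite number of rounds. Hence the hierarchy of rounds is strict: the $j$-fold iterated MAD needs exactly $j+1$ rounds. Huber's location functional with a preliminary MAD needs three. If location and MAD are determined simultaneously, as in standard software for robust regression, then the sign function is the only odd score of bounded variation, smooth at the MAD, for which finitely many rounds suffice.
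\end{abstract}

\section{Introduction}

Consider an input variable $X$ with values in a set $\cX$ and a real output variable $Y$, with joint distribution $\mathrm P$. Many regression problems ask for a function $x\mapsto T(\mathrm P(\cdot|x))$, where the functional $T$ measures the location or the scale of a distribution. Given a sample, a loss function $L$, and a reproducing kernel Hilbert space $\mathcal H$ of functions $\cX\to\R^k$, a \emph{support vector machine} (SVM) minimizes
\[
 \frac1n\sum_{i=1}^nL\big(Y_i,f(X_i)\big)+\lambda\|f\|_{\mathcal H}^2,\qquad f\in\mathcal H .
\]
Its target is a Bayes function, that is, a function whose value at $x$ minimizes $a\mapsto\Ex[L(Y,a)|X=x]$; see \cite{SC}. Which functions can be estimated in this way is therefore a question about risk minimization for a single distribution.

Hable and Christmann \cite{HC} proposed two SVM estimators of scale. Their estimator of the interquantile range (IQR) is a difference of two quantile SVMs, which can be fitted in one round. Their estimator of the median absolute deviation (MAD) takes two rounds, because the second SVM is fitted to the residuals of the first. They pay for this dependence with a smoothed loss, a stronger condition on the regularization parameters, and a separate consistency proof.

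Our aim is to find out when such dependence between fits is forced by the functional itself. The way a functional is defined does not settle this. The variance is defined through residuals, but it is a function of two moments. Huber's Proposal 2 is defined by two coupled equations, but it minimizes a single convex risk \cite[Chap.~7]{Huber}. We illustrate the question by three constructions based on the MAD. Here $\psi$ is an odd score function, e.g., Huber's $\psi_c(z)=\max\{-c,\min\{z,c\}\}$.
\begin{itemize}
\item[$(i)$] \emph{The iterated MADs} $s_0,s_1,\dots$, of which $s_0$ is the median and $s_1$ is the MAD:
\begin{equation}\label{iter}
 R_0=Y,\qquad s_j=\med(R_j),\qquad R_{j+1}=|R_j-s_j| .
\end{equation}
\item[$(ii)$] \emph{Location with a preliminary MAD}:
\begin{equation}\label{prelim}
 \Ex\,\psi\big((Y-\mu)/s_1\big)=0 .
\end{equation}
\item[$(iii)$] \emph{Simultaneous location and MAD}:
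\begin{equation}\label{simul}
 \Ex\,\psi\big((Y-\mu)/\sigma\big)=0,\qquad \sigma=\med|Y-\mu| .
\end{equation}
\end{itemize}
With $\psi=\psi_c$ and $c=1.345/0.6745$, the last system is the default of the R function \texttt{rlm} \cite{VR}, which solves it by iteration.

Much is known about a single round. Functionals that minimize a risk are called elicitable \cite{Osband,LPS,SPWZ,FZ}. The least dimension of an elicitable functional from which $T$ can be computed is the elicitation complexity of $T$ \cite{LPS,FK}, and a functional that becomes elicitable once another elicitable one is known is called conditionally elicitable \cite{EKT}. Lower bounds for convex losses have been derived from the affine sets contained in the level sets of $T$ \cite{FFW}. Prediction intervals with a prescribed midpoint functional are in general not elicitable \cite{FFHR}. Jia \cite{Jia} recently proved that the $n$th central moment has complexity $n$ with respect to identifiable functionals, although two equations identify it. For functionals that solve finitely many estimating equations, we know of no earlier lower bound that applies to two or more rounds.

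We show that, under an independence condition on the scores, each round advances by at most one edge in the dependency graph of the equations, however large its dimension. As a result, $s_j$ needs exactly $j+1$ rounds, the solution of (\ref{prelim}) needs three, and (\ref{simul}) cannot be solved in finitely many. No differentiability of the losses is assumed.

Three ingredients of the proof have precedents. The Bayes risk is affine on large sets, as used in \cite{FFW,Jia}. The symmetry of a Hessian restricts the possible scores, as in Osband's principle \cite[Cor.~3.3]{FZ}. The partial Legendre transform is a standard tool for degenerate Monge--Amp\`ere equations. We apply the symmetry to derivatives of all orders of the scores, while the Hessian is only a measure. The argument works on every affine set of finite codimension, and so it can be repeated from round to round.

Section~\ref{sec:results} states the general result, Theorem~\ref{main}, and its consequences for the MAD, Theorem~\ref{mad}. Both are proved in Section~\ref{sec:proofs}.

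\section{Main results}\label{sec:results}

Lower bounds become stronger as the class of distributions becomes smaller. We therefore work with smooth local perturbations of one density.

\begin{Assumption}\label{model}
Let $\cY$ be a Euclidean space, with $\cY=\R$ in all examples, and let $K\subset\cY$ be a compact box with nonempty interior. Let $p_0$ be a Lebesgue density on $\cY$ whose restriction to $K$ is continuous and positive. Let $\cD$ be the separable Fr\'echet space of $C^\infty$ functions that vanish outside $K$, and let
\[
 \cP:=\big\{p_0+w:\ w\in\cD,\ \textstyle\int w=0,\ p_0+w>0\text{ on }K\big\}
\]
carry the topology induced by $\cD$.
\end{Assumption}

We write $\ip fq:=\int fq$. Every $p_0$-integrable function $f$ defines a continuous linear functional on $\cD$. ``Smooth'' always means $C^\infty$.

\subsection{Successive risk minimization}

A loss is a map $L:\cY\times A\to\R$, where $A$ is any set and each $L(\cdot,a)$ is $p_0$-integrable. Its risk is $\cR_{L,q}(a):=\ip{L(\cdot,a)}q$.

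\begin{Definition}\label{adm}
A loss is \emph{admissible} for a set $\cP'\subset\cP$ if, for some finite $k$, one of the following holds.
\begin{itemize}
\item[(A1)] $A=\R^k$, and $L$ is nonnegative and convex in $a$.
\item[(A2)] For every $q\in\cP'$ there are $a\in A$ and a $p_0$-integrable $V:\cY\to\R^k$ with $\ip Vq=0$ such that $a$ minimizes $\cR_{L,q'}$ for all $q'\in\cP'$ with $\ip V{q'}=0$.
\end{itemize}
\end{Definition}

Condition (A2) holds for every convex loss on an open convex set $A\subset\R^k$ whose risks attain their minima. Indeed, subdifferentiation and integration can be interchanged \cite{IT}, so a minimizer $a$ admits an integrable selection $V(y)\in\partial_aL(y,a)$ with $\ip Vq=0$; see also \cite{FFW}. Condition (A2) also holds for every loss, convex or not, that elicits a finite-dimensional identifiable functional in the sense of \cite{FK}. Fits made side by side correspond to one loss, namely the sum of their losses on the product space.

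\begin{Definition}
A \emph{procedure} on $\cP_0\subset\cP$ runs in rounds. Depending in any way on the earlier outcomes, it either stops and returns a value, or it chooses a loss $L$ that is admissible for the densities in $\cP_0$ which produce these outcomes. For the true density $q$, the \emph{outcome} of the round is the set of all minimizing sequences of $\cR_{L,q}$. The \emph{number of rounds needed} for a functional $T$ is the least $D$ such that some procedure returns $T(q)$ after at most $D$ rounds for every $q\in\cP_0$.
\end{Definition}

In particular, the outcome reveals all minimizers. There is no bound on the dimensions $k$, and the returned value need not even be a measurable function of the outcomes.

\subsection{Systems of estimating equations}

Fix a directed graph without loops on $\{1,\dots,m\}$. A vertex $j$ is a \emph{parent} of $i$ if $j\to i$ is an edge, and an \emph{ancestor} of $i$ if a directed walk with at least one edge leads from $j$ to $i$. The \emph{depth} $h(i)$ is the supremum of the number of vertices, counted with repetition, in a directed walk ending at $i$. Thus $h(i)=\infty$ exactly if an ancestor of $i$ lies on a cycle.

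The parameter $t=(t_1,\dots,t_m)\in\R^d$ ranges over a product $\Theta$ of open sets $\Theta_i\subset\R^{d_i}$. To vertex $i$ belongs a $p_0$-integrable \emph{score} $v_i(t):\cY\to\R^{d_i}$, which depends only on $t_i$ and on the blocks $t_j$ of the parents of $i$. We write $v=(v_1,\dots,v_m)$, and $v_I,t_I$ for the blocks in a set $I$ of vertices. We suppose that $t\mapsto\ip{v(t)}w$ is smooth for $w=p_0$ and for all $w\in\cD$. This allows scores with jumps. Derivatives of the scores with respect to $t$ are understood as linear functionals on $\cD$. By the Banach--Steinhaus theorem they are continuous, locally uniformly in $t$.

\begin{Assumption}\label{system}\leavevmode
\begin{itemize}
\item[(B1)] The set $\cP_0\subset\cP$ is nonempty, open and convex, and $T:\cP_0\to\Theta$ is continuous with $\ip{v(T(q))}q=0$. For every set $I$ of vertices and every $q\in\cP_0$, the matrix $J_I(q):=\partial_{t_I}\ip{v_I(t)}q|_{t=T(q)}$ is invertible. For every $t\in\Theta$, the constant $1$ and the components of $v(t)$ are linearly independent in $L_1(K)$.
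\item[(B2)] Let $t\in\Theta$, $\gamma\in\R^d$, and let $i$ be a vertex. Suppose that $\gamma_j\neq0$ for a parent $j$ of $i$, or that $\gamma_i\ne0$ and $i$ lies on a cycle. Then $v_i$ has a component $f$ whose directional derivatives satisfy
\[
 \partial_\gamma^nf(t)\notin\cE_n\qquad\text{for infinitely many }n.
\]
Here $\cE_n$ is spanned by the following partial derivatives at $t$, order zero included: those of $f$ of order less than $n$ in the coordinates where $\gamma$ is nonzero, and all those of the components of $v_l$ for the ancestors $l\ne i$ of $i$.
\end{itemize}
\end{Assumption}

If $\ip{v(t^0)}{p_0}=0$ and the matrices $J_I$ are invertible there, the implicit function theorem provides $T$ on a neighbourhood $\cP_0$ of $p_0$. Condition (B2) says that a score does not obey a linear differential equation driven by the scores on which it depends.

The next theorem shows that the order of computation prescribed by the graph cannot be shortened.

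\begin{Theorem}\label{main}
Let Assumptions \ref{model} and \ref{system} hold, and let $i$ be a vertex.
\begin{itemize}
\item[(i)] For every procedure and every integer $D<h(i)$, each nonempty open subset of $\cP_0$ contains densities $p,q$ with $T_i(p)\ne T_i(q)$ whose outcomes agree in the first $D$ rounds. Hence $T_i$ needs at least $h(i)$ rounds.
\item[(ii)] Suppose that $h(i)<\infty$ and that, given the values of its parents, each block $T_j$ is the unique risk minimizer of an admissible loss. Then $T_i$ needs exactly $h(i)$ rounds.
\item[(iii)] If $h(i)=\infty$, every procedure that returns $T_i(q)$ whenever it stops runs forever on a dense subset of $\cP_0$.
\end{itemize}
\end{Theorem}

\noindent\textbf{Remarks:}
(i) For regression, take $p,q$ from the theorem and let the conditional density of $Y$ be $p$ on one part of $\cX$ and $q$ on the rest. In the first $D$ rounds, the pointwise minimization problems have the same solutions as when the density is $p$ everywhere. If $T_i$ measures scale, the Bayes functions thus do not distinguish a heteroscedastic model from a homoscedastic one.
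(ii) Some condition like (B2) is necessary. In Huber's Proposal 2, the $\sigma$-derivative of the location score is a multiple of the $\mu$-derivative of the scale score, and one round resolves the cycle.
(iii) Such relations are exceptional. For every graph, a generic smooth system satisfies (B2); see Lemma~\ref{generic}.

\subsection{MAD-type functionals}

Let $\phi$ be the standard normal density and $\sigma_0$ its upper quartile. We consider all odd functions $\psi$ of bounded variation on $\R$ such that
\begin{equation}\label{psi}
 \psi\text{ is smooth near }1\qquad\text{and}\qquad b:=\int\phi(\sigma_0z)\,d\psi(z)\ne0 .
\end{equation}
The second condition is automatic if $\psi$ is monotone and not constant. It ensures that (\ref{prelim}) and (\ref{simul}) have locally unique solutions near $\mu=0$, $\sigma=\sigma_0$ for densities near $\phi$, and these are the solutions meant below. The class contains $\psi_c$ for $c\neq1$, the logistic score, and the usual redescending scores.

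\begin{Theorem}\label{mad}
Each of the following holds for a suitable box $K$ and all sufficiently small convex open neighbourhoods $\cP_0$ of $p_0$.
\begin{itemize}
\item[(i)] Let $p_0$ be uniform on $[-1,1]$ and $j\ge0$. The iterated MAD $s_j$ needs exactly $j+1$ rounds.
\item[(ii)] Let $p_0=\phi$, and let $\psi$ satisfy (\ref{psi}) and be smooth near $0$. The solution of (\ref{prelim}) needs exactly three rounds.
\item[(iii)] Let $p_0=\phi$ and let $\psi$ satisfy (\ref{psi}). If $\psi$ is almost everywhere a multiple of the sign function, the solution $(\mu,\sigma)$ of (\ref{simul}) needs exactly two rounds. Otherwise, neither $\mu$ nor $\sigma$ can be computed in finitely many rounds, even if the number of rounds may depend on the density.
\end{itemize}
\end{Theorem}

By part (i), $j+1$ successive scalar median fits reach a functional that $j$ rounds of arbitrary finite dimension do not reach.

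\begin{Example}[The smoothed MAD]
The target of the MAD-type SVM in \cite{HC} has the scores $v_1=\sign(y-t_1)$ and $v_2=\Lambda((|y-t_1|-t_2)/\varepsilon)-\frac12$, where $\Lambda(r)=1/(1+e^{-r})$. Take $p_0=\phi$, $K=[-1,1]$ and a small $\Theta$. The Jacobian is triangular with nonzero diagonal, and (B1) holds. A direction $\gamma$ with $\gamma_1\ne0$ changes $t_1+t_2$ or $t_1-t_2$. On the corresponding side of $t_1$, $\partial_\gamma^nv_2$ is a polynomial of degree $n+1$ in $\Lambda$, since $\Lambda'=\Lambda(1-\Lambda)$, while the elements of $\cE_n$ have degree at most $n$. So (B2) holds, and smoothing does not save the second round.\hfill$\blacktriangleleft$
\end{Example}

\subsection{Comparison with IQR-type functionals}

The IQR and the asymmetry functions of \cite{HC} are computed from quantiles. Their graph has no edges, and one round suffices. The system (\ref{simul}) connects the IQR with the MAD. For
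\[
 \psi(z)=\sign(z)\big(c_1+c_2\one\{|z|>1\}\big),\qquad c_1\ge0,\ c_2>0,
\]
it is the first-order condition of the convex loss
\[
 c_1|y-\mu|+c_2\big((|y-\mu|-\sigma)_++\sigma/2\big).
\]
For $c_1=0$ this is the loss of $\nu$-support vector regression \cite{SSWB}, and $\mu\pm\sigma$ are the quartiles. The example marks two limits of our results.

(i) The smoothness of $\psi$ at $1$ cannot simply be dropped from Theorem~\ref{mad}. We do not classify the scores that are singular at this point.

(ii) For $c_1=1$ and $c_2\to0$ the solution tends to the median and the MAD. So one round can come arbitrarily close to the MAD without having it as its target. Our theorems concern exact targets, that is, Fisher consistency. They do not exclude consistent estimators whose losses, dimensions or numbers of rounds change with the sample size.

\section{Proofs}\label{sec:proofs}

\subsection{Slices}

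A \emph{slice} with \emph{direction} $E$ is a nonempty convex set $\cQ\subset\cP_0$ that is relatively open in a translate of a closed subspace $E\subset\cD$ of finite codimension. Let $L$ be admissible for $\cQ$. Then the negative Bayes risk $\Phi(q):=-\inf_a\cR_{L,q}(a)$ is finite and convex on $\cQ$, and hence locally Lipschitz on finite-dimensional sections. A slice contained in $\cQ$ is called \emph{flat} if $\Phi$ is affine on it.

\begin{Lemma}\label{flat}
Let $L$ be admissible for a slice $\cQ$ with direction $E$, and let $k$ be as in Definition~\ref{adm}.
\begin{itemize}
\item[(i)] Every $q\in\cQ$ lies in a flat slice whose direction has codimension at most $k$ in $E$.
\item[(ii)] The outcome is constant on every flat slice.
\item[(iii)] The set $W_q$ of all $w\in E$ such that $\Phi$ is affine on $q+[-\varepsilon,\varepsilon]w$ for some $\varepsilon>0$ is a closed subspace of codimension at most $k$ in $E$. A continuous function that is constant on every flat slice is constant on every segment on which $\Phi$ is affine.
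\end{itemize}
\end{Lemma}

\begin{proof}
(i) Under (A2), take $\{q'\in\cQ:\ip V{q'}=0\}$. This also covers (A1) if all minima are attained. Otherwise some risk is nonincreasing along a direction $u\ne0$ \cite[Sec.~27]{Rock}. The slope $\lim_{s\to\infty}L(y,su)/s$ is nonnegative, and by monotone convergence of difference quotients its integral is at most zero. So it vanishes for $p_0$-almost all $y$, and for these $y$ the map $s\mapsto L(y,a+su)$ is nonincreasing for every $a$. Its limit as $s\to\infty$ is a nonnegative convex loss on $u^\perp$, with the same Bayes risk by dominated convergence. The claim follows by induction on $k$.

(ii) On a flat slice, the excess risk $q\mapsto\cR_{L,q}(a)+\Phi(q)$ is affine and nonnegative. For $q,q'$ in the slice, write $q=\lambda q'+(1-\lambda)q''$ with $q''$ in the slice and $0<\lambda<1$. For every $a$, the excess risk at $q$ is at least $\lambda$ times that at $q'$. The roles of $q$ and $q'$ can be exchanged.

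(iii) Suppose that $\Phi$ is affine on two convex sets that both contain $q$ in their relative interior. In any finite-dimensional section, a supporting affine function at $q$ agrees with $\Phi$ on both sets and therefore on their convex hull. So $\Phi$ is affine on the hull. This shows that $W_q$ is a subspace. It contains the closed subspace from (i), so it is closed and has codimension at most $k$. Now let $q$ be an inner point of a segment on which $\Phi$ is affine. The hull of the segment and the flat slice from (i) contains a flat slice that covers a neighbourhood of $q$ in the segment. This gives the last claim.
\end{proof}

Let $I$ be a set of vertices that contains the parents of its members. By (B1) and the implicit function theorem, $T$ is smooth on finite-dimensional sections and
\begin{equation}\label{deriv}
 T_I'(q)w=-J_I(q)^{-1}\ip{v_I(T(q))}w .
\end{equation}
This expression is continuous in $q$. By the linear independence in (B1), no block of $T$ is constant on a nonempty open subset of $\cP_0$.

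We shall use (B2) in the following form: for $f$ as in (B2), there is no finite-dimensional space $S$ with
\begin{equation}\label{forbid}
 \partial_\gamma^nf(t)\in S+\cE_n\qquad\text{for all }n\ge1 .
\end{equation}
Indeed, $\partial_\gamma^nf(t)\in\cE_{n+1}$ and the spaces $\cE_n$ increase. So $S$ would meet $\cE_{n+1}\setminus\cE_n$ for infinitely many $n$.

\begin{Lemma}\label{inherit}
If $T_i$ is constant on a slice, then so is $T_j$ for every ancestor $j$ of $i$.
\end{Lemma}

\begin{proof}
It suffices to treat a parent $j$. Let $I$ consist of $i$ and its ancestors, and let $E$ be the direction of the slice. Since $J_{I\setminus\{i\}}$ is invertible, so is the $(i,i)$ block of $J_I^{-1}$. Hence (\ref{deriv}) yields matrices $C_l(q)$, smooth along lines, such that
\begin{equation}\label{comb}
 \Big\langle v_i(T(q))+\sum_{l\in I\setminus\{i\}}C_l(q)\,v_l(T(q)),\,w\Big\rangle=0
\end{equation}
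for all $q$ in the slice and all $w\in E$. Suppose that $T_j$ is not constant along a segment $s\mapsto q_s$, and put $\gamma(s):=\frac{d}{ds}T(q_s)$. Among the inner points with $\gamma_j(s)\ne0$, choose one at which $\gamma(s)$ has the most nonzero coordinates. The remaining coordinates of $T(q_s)$ are constant nearby. Differentiating (\ref{comb}) $n$ times at this point gives (\ref{forbid}) for every component $f$ of $v_i$, with $S$ the annihilator of $E$. This contradicts (B2).
\end{proof}

\subsection{Local structure of the Bayes risk}

The following lemma labels the affine pieces of $\Phi$ by finitely many slopes.

\begin{Lemma}\label{normal}
Let $L$ be admissible for a slice $\cQ$ with direction $E$, and let $I$ contain the parents of its members. Assume that $T_I$ is constant on every flat slice. Let $j_0\in I$ be such that $T_{j_0}'(q)|_E\ne0$ for all $q\in\cQ$. Then there are
\begin{itemize}
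\item a decomposition $E=U\oplus W$ with $1\le\dim U<\infty$ and $W$ closed,
\item a point $p\in\cQ$ and a closed ball $B\subset U$ about $0$ with $p+B\subset\cQ$,
\item a convex Lipschitz function $F$ on the dual space $U^*$, and differences $F_w$, $w\in W$, of two such functions,
\item a continuous map $\theta$ on a bounded open convex set $\Xi\subset U^*$,
\end{itemize}
such that $\theta_{j_0}$ is not constant and, for each $w\in W$, almost everywhere on $\Xi$,
\begin{equation}\label{leaf}
 \nabla F\in B,\qquad \theta=T_I(p+\nabla F),\qquad \ip{v_I(\theta)}{w+\nabla F_w}=0 .
\end{equation}
\end{Lemma}

\begin{proof}
By Lemma~\ref{flat}(iii), $T_I$ is constant on every convex set on which $\Phi$ is affine. In particular, $T_I'(q)$ vanishes on $W_q$. Hence the maximal codimension $r$ of the spaces $W_q$ in $E$ satisfies $1\le r\le k$.

\emph{Choice of $p$.} Take $p$ at which $r$ is attained, a complement $U$ of $W_p$ in $E$, and a ball $B\subset U$ with $p+B\subset\cQ$. For large $c$, the point $(0,\Phi(p))$ is an extreme point of the compact convex set $\{(x,s):x\in B,\ \Phi(p+x)\le s\le c\}$. By Straszewicz's theorem \cite[Thm.~18.6]{Rock}, it is a limit of exposed points. After moving $p$ slightly within $p+U$ and shrinking $B$, we therefore find $\xi_0\in U^*$ such that $0$ is the only minimizer of $x\mapsto\Phi(p+x)-\xi_0(x)$ on $B$. For the new point, $W:=W_p$ meets $U$ only in $0$, and $E=U\oplus W$ by the maximality of $r$.

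\emph{Choice of $\Xi$.} Put $\Pi x:=\ip{v_I(T(p))}x$ for $x\in U$. Let $\Xi_0$ be the compact convex set of subgradients of $\Phi(p+\cdot)|_B$ at $0$ that agree with $\xi_0$ on $\ker\Pi$. Let $\xi\in\Xi_0$, and let $x$ minimize $\Phi(p+\cdot)-\xi$ on $B$. Then $\Phi$ is affine between $p$ and $p+x$. So $T_I(p+x)=T_I(p)$ and $\Pi x=0$. Thus $x$ also minimizes $\Phi(p+\cdot)-\xi_0$, and $x=0$. By compactness, there are $\eta>0$ and a bounded open convex set $\Xi\supset\Xi_0$ with
\begin{equation}\label{margin}
 \Phi(p+x)-\xi(x)\ge\Phi(p)+\eta\qquad\forall\,x\in\partial B,\ \xi\in\Xi .
\end{equation}

\emph{The partial Legendre transform.} Fix $w\in W\setminus\{0\}$. For a small $\varepsilon>0$ and $s\in[0,\varepsilon]$, define
\[
 F(\xi,s):=\max_{x\in B}\big(\xi(x)-\Phi(p+x+sw)\big).
\]
By (\ref{margin}) we may choose $\varepsilon$ so that, for all $\xi\in\Xi$, all maximizers lie in the interior of $B$. We claim that the convex function $\varphi(s):=-F(\xi,s)$ is affine for $\xi\in\Xi$.

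If not, there is $s_1\in(0,\varepsilon)$ in no neighbourhood of which $\varphi$ is affine. Let $x_1$ be an extreme point of the set of maximizers at $s_1$, and put $q:=p+x_1+s_1w$. The space $U\oplus\R w$ has dimension $r+1$, so it contains a nonzero vector $x+cw\in W_q$. For small $|\tau|$, the function
\[
 \tau\mapsto\Phi\big(q+\tau(x+cw)\big)-\xi(x_1+\tau x)
\]
is affine and at least $\varphi(s_1+c\tau)$, with equality at $\tau=0$. If $c\ne0$, convexity forces $\varphi$ to be affine near $s_1$. If $c=0$, the function is constant, so that $x_1\pm\tau x$ are maximizers. Both cases contradict our choices, and the claim follows.

Consequently $\Phi(p+x+sw)-\xi(x)+F(\xi,s)$ is a nonnegative convex function of $(x,s)$. Its zero set is convex and $\Phi$ is affine there. So $T_I(p+x+sw)$ has one value $\theta(\xi)$ for all $s\in[0,\varepsilon]$ and all maximizers $x$. Taking $s=0$ shows that $\theta$ does not depend on $w$. It is continuous, because limits of maximizers are maximizers.

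Set $F:=F(\cdot,0)$, $F_w:=(F(\cdot,\varepsilon)-F)/\varepsilon$ and $F_0:=0$. Wherever $F(\cdot,s)$ is differentiable, its gradient is the maximizer. So, almost everywhere on $\Xi$, $T_I$ equals $\theta$ both at $p+\nabla F$ and at $p+\nabla F+\varepsilon(w+\nabla F_w)$. Subtracting the two estimating equations gives (\ref{leaf}).

\emph{The block $\theta_{j_0}$ is not constant.} As $T_I'(p)$ vanishes on $W$, there is $u\in U$ with $T_{j_0}'(p)u\ne0$. For small $s>0$, let $x_s$ minimize $\Phi(p+x)-\xi_0(x)$ over all $x\in B$ with $\Pi x=s\Pi u$. Comparison with $x=su$ shows that $x_s\to0$ as $s\to0$. By the Lagrange multiplier rule, $\Phi(p+\cdot)|_B$ has a subgradient $\xi_s$ at $x_s$ that agrees with $\xi_0$ on $\ker\Pi$. These subgradients are bounded and their limit points lie in $\Xi_0$. Hence, for small $s$, we have $\xi_s\in\Xi$ and $\theta(\xi_s)=T_I(p+x_s)$. Finally,
\[
 0=\ip{v_I(\theta(\xi_s))}{p+x_s}=s\Pi u+\big(J_I(p)+o(1)\big)\big(\theta(\xi_s)-T_I(p)\big).
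\]
By (\ref{deriv}), $\theta(\xi_s)=T_I(p)+sT_I'(p)u+o(s)$, so $\theta_{j_0}(\xi_s)$ is not constant.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The theorem follows by repeated use of a statement about one round.

\begin{Proposition}\label{step}
Let $L$ be admissible for a slice $\cQ$, and suppose that the block of some parent of $i$ is not constant on $\cQ$. Then $\cQ$ contains a flat slice on which $T_i$ is not constant.
\end{Proposition}

\begin{proof}
Assume that $T_i$ is constant on every flat slice. Let $I$ consist of $i$ and its ancestors. By Lemma~\ref{inherit}, $T_I$ is constant on every flat slice.

Consider the subgraph formed by the vertices in $I$ whose blocks are not constant on $\cQ$. Let $C$ be a strongly connected component of this subgraph that has no incoming edge in it. Then all parents of vertices in $C$ either belong to $C$ or have constant blocks. Moreover, every vertex of $C$ is an ancestor of $i$. This needs an argument only for $i$ itself: if $i\in C$, its nonconstant parent belongs to $C$, so $i$ lies on a cycle.

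Fix $j_0\in C$ and shrink $\cQ$, keeping its direction $E$, so that $T_{j_0}'(q)|_E\neq0$ throughout. Apply Lemma~\ref{normal}. In four parts we show that $\theta_C$ is constant, which is a contradiction.

\medskip\noindent\textbf{Part 1: Differentiation.}
Let $r=\dim U$ and let $\cW$ be a countable dense subset of $W$. The gradient of a convex Lipschitz function is bounded and has bounded variation on $\Xi$. Its derivative is a symmetric positive semidefinite matrix of measures \cite[Sec.~6.3]{EG}. Let $\mathcal B$ be the set of smooth functions of $\nabla F$ and of finitely many $\nabla F_w$, $w\in\cW$. By (\ref{leaf}) it contains the coordinates of $\theta$.

We use the following facts \cite[Thm.~3.78, Prop.~3.92, Thm.~3.96]{AFP}. A function of bounded variation has an approximate limit outside a set that is $\sigma$-finite for the Hausdorff measure of dimension $r-1$. Its derivative is the sum of a jump part and a diffuse part. The jump part is carried by that set and vanishes for continuous functions. The diffuse part gives no mass to such $\sigma$-finite sets, vanishes on each level set of the approximate limit, and obeys the ordinary chain rule.

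Remove from $\Xi$ the exceptional sets of $\nabla F$ and of all $\nabla F_w$, $w\in\cW$, and evaluate all functions by their approximate limits. On the remaining set, choose a finite measure $\nu$ that dominates the derivatives of these countably many gradients. For $g\in\mathcal B$, let $\dd g$ be the $\nu$-density of the diffuse derivative, and let $\dd_\beta g$ be its value in the direction $\beta\in U^*$. Then $\dd$ obeys the chain rule, $\dd g=0$ holds $\nu$-a.e.\ on $\{g=0\}$, and a continuous $g$ with $\dd g=0$ is constant. The maps
\[
 H:=\dd\nabla F,\qquad H_w:=\dd\nabla F_w
\]
from $U^*$ to $U$ are symmetric, and $H$ is positive semidefinite. Only countably many functions from $\mathcal B$ will occur. So all statements below hold simultaneously at $\nu$-almost every point $\xi$.

\medskip\noindent\textbf{Part 2: Differentiation of linear relations.}
Let $M$ be a matrix with entries in $\mathcal B$, finitely many columns, and countably many rows. We show that, at $\nu$-almost every point and for all $\beta\in U^*$ and all vectors $c$,
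\begin{equation}\label{kernel}
 Mc=0\qquad\Longrightarrow\qquad(\dd_\beta M)c\in\operatorname{range}M .
\end{equation}
First let the number of rows be finite. On the set where $M$ has rank $\rho$, all minors of order $\rho+1$ vanish, and so do their derivatives. By the chain rule, all such minors of $M+s\,\dd_\beta M$ are $O(s^2)$. This property is invariant under changes of bases. In bases in which $M$ has a $\rho\times\rho$ identity block in the upper left corner and zeros elsewhere, it says that the lower right block of $\dd_\beta M$ is zero. This is (\ref{kernel}).

In general, apply this to the first $N$ rows. The solutions $c'$ of the first $N$ equations in $Mc'=(\dd_\beta M)c$ form a decreasing sequence of nonempty affine subspaces of a finite-dimensional space. They therefore have a common point.

\medskip\noindent\textbf{Part 3: Consequences of symmetry.}
For a continuous linear functional $g$ on $\cD$, define at the point $\xi$
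\[
 [g]:=\big(\ip g{w+\nabla F_w}\big)_{w\in\cW},\qquad S_\xi:=\{g:[g]=0\}.
\]
An element of $S_\xi$ that vanishes on $U$ vanishes on $\cW$, and hence on $E$. So $S_\xi$ is finite-dimensional.

From now on, scores and their derivatives are evaluated at $\theta(\xi)$. If $g$ is a partial derivative of a component of $v_I$, the entries of $[g]$ belong to $\mathcal B$, and
\begin{equation}\label{chain}
 \dd_\beta[g]=[\partial_{\dd_\beta\theta}\,g]+\big(\ip g{H_w\beta}\big)_{w\in\cW}.
\end{equation}
Fix $j\in C$ and a component $e$ of $v_j$. Put
\[
 \alpha:=e|_U\in U^*,\qquad\gamma:=\dd_\alpha\theta,
\]
and extend $\gamma$ by zero outside $I$. With $\beta:=g|_U$, the symmetry of $H_w$ gives $\ip g{H_w\alpha}=\ip e{H_w\beta}$. By (\ref{leaf}), $[e]$ vanishes identically. Applying (\ref{chain}) to $g$ in the direction $\alpha$ and to $e$ in the direction $\beta$, we obtain
\begin{equation}\label{recip}
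 \dd_\alpha[g]=[\partial_\gamma g]-[\partial_{\dd_\beta\theta}\,e].
\end{equation}
Thus $\dd_\alpha$ acts like $\partial_\gamma$, up to first derivatives of $e$.

Let $l\in I\setminus\{j\}$ have $j$ as an ancestor, and let $f$ be any component of $v_l$. Let $\Gamma$ be the set of coordinates in which $\gamma$ is nonzero; there are only finitely many possibilities for $\Gamma$. We claim that, for all $n\ge0$,
\begin{equation}\label{prolong}
 \partial_\gamma^nf\in S_\xi+\operatorname{span}\{\partial^\kappa f:|\kappa|<n,\ \operatorname{supp}\kappa\subset\Gamma\}+\operatorname{span}\{\partial^\kappa e:|\kappa|\le n\}.
\end{equation}
For $n=0$ this is (\ref{leaf}). For the induction step, let $M$ have the columns $[\partial^\kappa f]$ with $|\kappa|\le n$, $\operatorname{supp}\kappa\subset\Gamma$, and $[\partial^\kappa e]$ with $|\kappa|\le n$. At the point $\xi$, (\ref{prolong}) is a relation $Mc=0$ whose part of order $n$ in $f$ is $[\partial_\gamma^nf]$. By (\ref{recip}), $(\dd_\alpha M)c$ equals $[\partial_\gamma^{n+1}f]$ plus a combination of columns of $M$ and of vectors $[\partial^\kappa e]$ with $|\kappa|\le n+1$. So (\ref{kernel}) gives (\ref{prolong}) for $n+1$.

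Now (\ref{prolong}) implies (\ref{forbid}) for every component of $v_l$. By (B2) we conclude:
\begin{equation}\label{zero}
 \gamma\text{ vanishes on the blocks of all parents of }l,\text{ and }\gamma_l=0\text{ if }l\text{ lies on a cycle.}
\end{equation}

\medskip\noindent\textbf{Part 4: Consequences of convexity.}
We check that $\gamma$ vanishes on all blocks on which $v_j$ depends. A parent of $j$ outside $C$ has a constant block. A parent $l\in C$ lies on a cycle through $j$, so $\gamma_l=0$ by (\ref{zero}). Finally, $j$ is an ancestor of $i$ and hence a parent of some $l\in I$, so $\gamma_j=0$ by (\ref{zero}). Therefore $\partial_\gamma e=0$.

Differentiating the identity $\ip e{p+\nabla F}=0$ gives
\begin{equation}\label{base}
 \ip{\partial_{\dd_\beta\theta}\,e}{p+\nabla F}+\alpha(H\beta)=0\qquad\forall\,\beta\in U^*.
\end{equation}
The choice $\beta=\alpha$ yields $\alpha(H\alpha)=0$. Since $H$ is symmetric and positive semidefinite, $\alpha(H\beta)=0$ for all $\beta$. So the first term in (\ref{base}) vanishes for all $\beta$ and all components $e$ of $v_C$. As the parents outside $C$ have constant blocks, this reads
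\[
 J_C(p+\nabla F)\,\dd_\beta\theta_C=0 .
\]
By (B1), $\dd\theta_C=0$. Since $\theta$ is continuous, $\theta_C$ is constant, contrary to Lemma~\ref{normal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) A procedure that stops early can be continued with the zero loss. Choose a walk $i_0\to i_1\to\dots\to i_D=i$ and an open convex subset $\cQ_0\neq\emptyset$ of the given open set. This is a slice on which $T_{i_0}$ is not constant. Suppose that $n<D$ and that $\cQ_n$ is a slice on which the first $n$ outcomes are constant while $T_{i_n}$ is not. Round $n+1$ uses the same loss for all densities in $\cQ_n$, and this loss is admissible for $\cQ_n$. Proposition~\ref{step} and Lemma~\ref{flat}(ii) give a slice $\cQ_{n+1}\subset\cQ_n$ with the same property for $n+1$. The two densities are found in $\cQ_D$.

(ii) The given losses have minimizers, so they satisfy (A2), and so do their sums. In round $n$, use the sum of the losses of all vertices of depth $n$. Their parents have smaller depth and are already known.

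(iii) Let $j$ be an ancestor of $i$ that lies on a cycle, and let $\cQ_0$ be any nonempty open convex subset of $\cP_0$. Suppose that the first $n$ outcomes are constant on a slice $\cQ_n$ while $T_j$ is not. By Lemma~\ref{inherit}, $T_i$ is not constant on $\cQ_n$, so the procedure does not stop at this stage. By the same lemma, the block of the predecessor of $j$ on the cycle is not constant. Proposition~\ref{step} gives a flat slice $\cQ'\subset\cQ_n$ for the next loss on which $T_j$ is not constant.

Choose a point at which the derivative of $T_j$ along $\cQ'$ is nonzero. Let $\cQ_{n+1}$ be a relatively open convex neighbourhood of it, with closure in $\cQ'$ and diameter at most $2^{-n}$ in a complete metric of $\cD$. The slices $\cQ_n$ have a common point in $\cQ_0$, and for this density the procedure never stops.
\end{proof}

\subsection{Proof of Theorem \ref{mad}}

For step functions, (B2) is checked as follows. Suppose that a score is a step function with a jump of fixed height at an inner point $\ell(t)$ of $K$, where $\ell$ is linear and $\ell(\gamma)\ne0$. Suppose also that the scores of its other ancestors are smooth near this point. There $\partial_\gamma^nf$ is a nonzero multiple of the $(n-1)$th derivative of a Dirac measure. The elements of $\cE_n$ are sums of smooth functions, step functions and Dirac derivatives of order less than $n-1$. So $\partial_\gamma^nf\notin\cE_n$ for all $n\ge1$. We call this the \emph{jump argument}.

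For the score $\psi$ we need a lemma. An exponential polynomial is a finite linear combination of functions $u^je^{\lambda u}$ with complex $\lambda$.

\begin{Lemma}\label{rigid}
Let $\psi$ be odd, of bounded variation on $\R$, and not almost everywhere a multiple of the sign function. Then there is $R\ge2$ with the following property. For all $\mu$, $\sigma>0$, $n\ge1$ and $\gamma=(\gamma_1,\gamma_2)\ne0$, the distribution $\partial_\gamma^n\psi((y-\mu)/\sigma)$ on $\{|y-\mu|<R\sigma\}$ is not a linear combination of derivatives of order less than $n$ in those of the coordinates $\mu,\sigma$ where $\gamma$ is nonzero.
\end{Lemma}

\begin{proof}
In the variable $z=(y-\mu)/\sigma$, such a relation becomes an equation
\begin{equation}\label{ode}
 (\gamma_1+\gamma_2z)^n\psi^{(n)}(z)=\sum_{0\le j\le l<n}c_{jl}\,z^j\psi^{(l)}(z)\qquad\text{on }(-R,R).
\end{equation}
Distributional solutions of a linear differential equation with smooth coefficients are classical wherever the leading coefficient is nonzero. If $\gamma_2=0$, only terms with $j=0$ occur, so $\psi$ is an exponential polynomial on $(-R,R)$. If $\gamma_1=0$, only terms with $j=l$ occur. Then (\ref{ode}) is an Euler equation, and $\psi$ is an exponential polynomial in $\log z$ on $(0,R)$.

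Let $\gamma_1\gamma_2\ne0$. Since $\psi$ is odd, it also solves an equation of order $n$ with leading coefficient $(\gamma_1-\gamma_2z)^n$. The two leading coefficients are coprime. Hence $\psi$ solves an equation with polynomial coefficients and leading coefficient $1$. It therefore extends from $(-R,R)$ to an entire function, which solves (\ref{ode}) on $\mathbb C$. By (\ref{ode}), the vector $Z=(z^l\psi^{(l)})_{l<n}$ of this extension satisfies $|Z'|\le c|Z|/|z|$ for large $|z|$. Gronwall's inequality along rays gives polynomial growth, so the extension is a polynomial.

Suppose that relations exist for arbitrarily large $R$. By the identity theorem, $\psi(u)$ or $\psi(e^u)$ is then almost everywhere an exponential polynomial on all of $\R$. An exponential polynomial of bounded variation on $\R$ is constant. So $\psi$ is a multiple of the sign function, which was excluded.
\end{proof}

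\begin{proof}[Proof of Theorem \ref{mad}]
In each case $\Theta$ is a small box about the solution $t^0$ at $p_0$. The smoothness of $t\mapsto\ip{v(t)}w$ follows by a change of variables.

(i) Take $K=[-1,1]$ and $t^0=(0,\frac12,\dots,2^{-j})$. Define $R_l$ as in (\ref{iter}) with $t_0,\dots,t_{l-1}$ in place of the medians, and put $v_l=\one\{R_l\le t_l\}-\frac12$ for $l=0,\dots,j$. The parents of $l$ are $0,\dots,l-1$, so $h(j)=j+1$. For $t$ near $t^0$, $v_l$ is a step function with jumps at the points
\[
 t_0\pm t_1\pm\dots\pm t_l .
\]
At $t^0$ this is the point $0$ if $l=0$, and the odd multiples of $2^{-l}$ in $(-1,1)$ if $l\ge1$. So all jumps of all scores are distinct. The Jacobian is triangular with positive diagonal, and (B1) follows. A direction that changes one of $t_0,\dots,t_l$ moves a jump of $v_l$, so the jump argument gives (B2). Each $s_l$ is a median once its parents are known, and Theorem~\ref{main}(ii) applies. The same proof shows that the MAD needs exactly two rounds near $\phi$, with $K=[-1,1]$.

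(iii) The last statement settles the case of the sign function. Otherwise, put $\chi(z):=\one\{|z|\le1\}-\frac12$ and
\[
 v_1=\psi\big((y-\mu)/\sigma\big),\qquad v_2=\chi\big((y-\mu)/\sigma\big),\qquad t^0=(0,\sigma_0).
\]
The graph is a cycle of length two. By symmetry, the Jacobian at $\phi$ is diagonal, with entries $-b$ and $2\phi(\sigma_0)$. Take $R$ from Lemma~\ref{rigid}, and let $K$ contain $\mu+\sigma[-R,R]$ for all $(\mu,\sigma)\in\Theta$. The score $v_1$ is not constant on $K$ and is smooth near the jumps of $v_2$. This gives (B1).

Every $\gamma\ne0$ moves one of the jumps $\mu\pm\sigma$, so (B2) holds for $v_2$. Suppose that $\partial_\gamma^nv_1\in\cE_n$ for some $n\geq1$. The contribution of $v_2$ to this relation is a multiple of $v_2$ plus a distribution supported at $\mu\pm\sigma$. All other terms are smooth near these two points, so this contribution is zero. What remains contradicts Lemma~\ref{rigid}. Hence (B2) holds, and Theorem~\ref{main}(iii) applies to both vertices.

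(ii) Since $b\ne0$ and $\psi$ is smooth near $0$, it is not a multiple of the sign function. Use the scores
\[
 v_1=\sign(y-t_1),\qquad v_2=\chi\big((y-t_1)/t_2\big),\qquad v_3=\psi\big((y-t_3)/t_2\big)
\]
with $t^0=(0,\sigma_0,0)$, the graph $1\to2\to3$, and $K$ as in (iii). The Jacobian is triangular with nonzero diagonal. For $t$ near $t^0$, $v_3$ is smooth near $t_1$ and $t_1\pm t_2$. As in (iii), this gives (B1), and (B2) follows for $v_2$ from the jump argument and for $v_3$ from Lemma~\ref{rigid}. So at least three rounds are needed.

Given $s_1$, take $L(y,a)=-b\int_0^a\psi((y-u)/s_1)\,du$ for $a$ in a small interval about $0$. For densities near $\phi$, its risk is strictly convex and is minimized by the solution of (\ref{prelim}). Condition (A2) holds with $V=\psi((\cdot-a)/s_1)$, and $L$ itself is convex if $\psi$ is monotone. So three rounds suffice.
\end{proof}

\subsection{Genericity of the independence condition}

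\begin{Lemma}\label{generic}
Fix a graph and a bounded open box $\Theta$. Among the systems of scores in $C^\infty(\overline\Theta\times K)$ that respect the graph, those satisfying (B2) and the linear independence in (B1) contain a dense $G_\delta$ set.
\end{Lemma}

\begin{proof}
Fix $n$. Consider the constant $1$ and the partial derivatives of order at most $n$ of all components of the scores, each with respect to the coordinates on which it may depend. Let $M$ be the number of these functions. Their linear independence for all $t\in\overline\Theta$ is an open condition. If it holds for every $n$, both required properties follow. By Baire's theorem, it remains to show that the condition is dense.

Choose $N=M+d$ points $y_1,\dots,y_N\in K$ and smooth functions $g_s$ with $g_s(y_{s'})=\one\{s=s'\}$. Add to each component a sum $\sum_sg_s(y)P_s(t)$, where the $P_s$ are polynomials of degree at most $n$ in the permitted coordinates. For fixed $t$, their coefficients correspond bijectively and affinely to the values of the $M-1$ derivatives at the $N$ points, and the correspondence is smooth in $t$. The values for which these columns and the constant column are dependent form a finite union of manifolds of codimension at least $N-M+1>d$. Hence the coefficients that fail for some $t\in\overline\Theta$ form a null set, and arbitrarily small perturbations avoid it.
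\end{proof}

\end{document}
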